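\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ve}[1]{{\mathbf{#1}}}
\newcommand{\e}{\mathrm{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\tb}{{\bar t}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of Strong Secrecy for Broadcast Channels
with Two Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bjelakovi\'c,
Mohammadi, and Sta\'nczak that the inner bound of Liu et al.\ for
finite-alphabet memoryless broadcast channels with two confidential messages
holds under strong secrecy. One application of Jensen's inequality to the
entropy of a random bin index yields the encoder, reliability, and secrecy.
No typical sets, covering or packing lemmas, or total variation estimates
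are needed.
\end{abstract}

\section{Introduction}

Information-theoretic secrecy goes back to Shannon \cite{Shannon} and, for
noisy channels, to Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK}.
Liu et al.\ \cite{Liu} considered a broadcast channel in which each of two
receivers must decode its own message and remain ignorant of the other one.
They combined Wyner's and Marton's \cite{Marton} codes to obtain an inner
bound under weak secrecy, where the leakage per channel use vanishes.
Strong secrecy \cite{Maurer} asks that the total leakage vanish.

Bjelakovi\'c, Mohammadi, and Sta\'nczak \cite{BMS} obtained the same bound
under strong secrecy. Their argument uses doubly binned codebooks, the
mutual covering and packing lemmas, the resolvability method of Hou and
Kramer \cite{HK}, and an estimate by types. The obstacle is that the
transmitted pair of codewords is selected by looking at both codebooks.
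Goldfeld et al.\ \cite{GKPC} handled such a selection with a likelihood
encoder when one message is confidential. Recently Belzig et al.\ \cite{BGSS}
proved the two-message theorem, more generally for quantum outputs. They use
a second-moment bound, a planted distribution, packing and soft covering
lemmas, and a comparison of their selection rule with two one-sided rules.

The work closest to ours in method is the random binning framework of
Yassaee, Aref, and Gohari \cite{YAG}; see also \cite{RR,MM}. From it we take
the idea of binning an i.i.d.\ source, freezing part of the bin index, and
encoding with the resulting conditional distribution. Applied to the present
problem, that framework calls for a total variation bound on the bin indices,
a separate Slepian--Wolf decoding analysis, and a comparison of two protocols
in total variation. The return to mutual information then uses continuity of
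entropy, which costs a factor of order $n$ and requires a rate of convergence.

In this paper two short steps replace these tools. First, a single entropy
inequality (Lemma~\ref{lem:bin}) shows that a certain sum $\Delta$ of four
entropy terms is small. Second, the encoder gives up on the message pairs
that have less than half of their uniform probability, and sends an input
unrelated to the messages. On all other pairs the uniform distribution costs
only a factor of two. This bounds the errors and the leakages directly in
terms of $\Delta$, with no dependence on the block length or the alphabets.
We use only Jensen's inequality and the basic rules for entropy and
divergence.

\subsection{Notation}
All random variables (RVs) take finitely many values. Logarithms are natural
and rates are in nats. Bold letters denote sequences of length $n$, and $P^n$
is the $n$-fold product of a distribution or kernel $P$. We write
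$[M]=\{1,\dots,M\}$, $h$ for the binary entropy, and $\D(\cdot\|\cdot)$ for
the Kullback--Leibler divergence. For $t\in\{1,2\}$ we put $\tb=3-t$. A
nonnegative quantity is \emph{exponentially small} if it is at most
$e^{-\alpha n}$ for some $\alpha>0$ and all large $n$.

\section{System Model}

A discrete memoryless broadcast channel is a kernel $P(y_1,y_2|x)$ from
$\mathcal{X}$ to $\mathcal{Y}_1\times\mathcal{Y}_2$, where all three sets are
finite. A code of length $n$ consists of a stochastic encoder
$f(\ve{x}|m_1,m_2)$ from $[M_1]\times[M_2]$ to $\mathcal{X}^n$ and decoders
$g_t:\mathcal{Y}_t^n\to[M_t]$. The messages $W_1,W_2$ and the outputs
$Y_1^n,Y_2^n$ have the joint distribution
\begin{align*}
\frac{1}{M_1M_2}\sum_{\ve{x}}
f(\ve{x}|m_1,m_2)\,P^n(\ve{y}_1,\ve{y}_2|\ve{x}),
\end{align*}
and the error probabilities are $P^n_{e,t}=\Pr(g_t(Y_t^n)\neq W_t)$.

\begin{definition}[Strong Secrecy]\label{def:secrecy}
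A sequence of codes, one for each $n$, is strongly secret if both leakages
\begin{align*}
I(W_1;Y_2^n|W_2)\quad\text{and}\quad I(W_2;Y_1^n|W_1)
\end{align*}
tend to zero.
\end{definition}

\begin{definition}\label{def:achieve}
We call $(R_1,R_2)$ achievable if some strongly secret sequence of codes has
$P^n_{e,t}\to0$ and $\liminf_n\frac1n\log M_t\ge R_t$ for $t=1,2$.
\end{definition}

\section{Strong Secrecy for Two Confidential Messages}

We prove Theorem 1 of \cite{BMS} in the following form. The additional Markov
condition $U-(V_1,V_2)-X$ imposed there is not needed.

\begin{theorem}\label{thm:main}
Let $P_{Y_1Y_2|X}$ be a discrete memoryless broadcast channel, and let the
finite-valued RVs $(U,V_1,V_2,X,Y_1,Y_2)$ have a distribution of the form
$P_{UV_1V_2X}P_{Y_1Y_2|X}$. Every pair $R_1,R_2\ge0$ with
\begin{align*}
R_1&<I(V_1;Y_1|U)-I(V_1;Y_2|V_2,U)-I(V_1;V_2|U),\\
R_2&<I(V_2;Y_2|U)-I(V_2;Y_1|V_1,U)-I(V_1;V_2|U)
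\end{align*}
is achievable, with exponentially small error probabilities and leakages.
\end{theorem}

\begin{IEEEproof}
We construct the code, bound its errors, and then bound its leakages.

\subsection{Coding Scheme}

Put $Z_t=(U,V_\tb,Y_\tb)$. By the chain rule, the hypothesis reads
$R_t<H(V_t|Z_t)-H(V_t|U,Y_t)$. We can therefore choose $R_t'$ with
\begin{align}\label{eq:rates}
R_t+R_t'<H(V_t|Z_t),\qquad R_t'>H(V_t|U,Y_t).
\end{align}
Let $M_t=\lceil e^{nR_t}\rceil$, $L_t=\lceil e^{nR'_t}\rceil$, and
$M=M_1M_2$.

The code will be read off from an auxiliary experiment. Let
$(\ve{U},\ve{V}_1,\ve{V}_2,\ve{X},\ve{Y}_1,\ve{Y}_2)$ consist of $n$
independent copies of the RVs in the theorem. Independently of these and of
each other, draw two uniformly random maps
$\phi_t:\mathcal{V}_t^n\to[M_t]\times[L_t]$, where $\mathcal{V}_t$ is the
alphabet of $V_t$. Set
\begin{align*}
(S_t,F_t)=\phi_t(\ve{V}_t),\qquad C=(\phi_1,\phi_2,\ve{U},F_1,F_2).
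\end{align*}
We shall freeze $C$ and let $S_t$ play the part of the $t$th message. For a
value $c$ of positive probability, a subscript $c$ means conditioning on
$C=c$. Define
\begin{align}\label{eq:Delta}
\Delta(c)=\sum_{t=1}^2\big[\log M_t-H_c(S_t|S_\tb,\ve{Y}_\tb)\big]
+\sum_{t=1}^2H_c(S_t|\ve{Y}_t).
\end{align}
All four terms are nonnegative. The next lemma shows that they are small on
average.

\begin{lemma}\label{lem:bin}
Let $(\ve{A},\ve{B})$ consist of $n$ independent copies of a finite-valued
pair $(A,B)$. Let $\phi$ be an independent, uniformly random map from
$\mathcal{A}^n$ to a set of size $K$, where $\frac1n\log K\to r$.
\begin{itemize}
\item[(a)] If $r<H(A|B)$, then $\log K-H(\phi(\ve{A})|\ve{B},\phi)$ is
exponentially small.
\item[(b)] If $r>H(A|B)$, then $H(\ve{A}|\phi(\ve{A}),\ve{B},\phi)$ is
exponentially small.
\end{itemize}
\end{lemma}

Part (a) is privacy amplification in the form due to Hayashi \cite{Hayashi},
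who refined \cite{BBCM}. Part (b) is an entropy form of the Slepian--Wolf
theorem \cite{SW}. We derive both from one use of Jensen's inequality, the
analogue for binning of the step used for codebooks in \cite{HK}.

\begin{IEEEproof}
Given $\phi$ and $\ve{B}=\ve{b}$, the bin that contains $\ve{a}$ has
probability
\begin{align*}
\sum_{\ve{a}':\,\phi(\ve{a}')=\phi(\ve{a})}P^n(\ve{a}'|\ve{b}).
\end{align*}
The mean of this sum over $\phi$ is at most $P^n(\ve{a}|\ve{b})+1/K$. With
$p=P^n(\ve{A}|\ve{B})$, Jensen's inequality thus gives
\begin{align}\label{eq:jensen}
H(\phi(\ve{A})|\ve{B},\phi)\ge-\e\log(p+1/K).
\end{align}
Subtract (\ref{eq:jensen}) once from $\log K$, and once from
$H(\ve{A}|\ve{B},\phi)=-\e\log p$. We get
\begin{align}
\log K-H(\phi(\ve{A})|\ve{B},\phi)&\le\e\log\big(1+Kp\big),\label{eq:a}\\
H(\ve{A}|\phi(\ve{A}),\ve{B},\phi)&\le\e\log\big(1+(Kp)^{-1}\big).
\label{eq:b}
\end{align}
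For $x\ge0$ and $0<\theta\le1$ we have
$\theta\log(1+x)\le\log(1+x^\theta)\le x^\theta$. Hence (\ref{eq:a}) for
$0<s\le1$, and (\ref{eq:b}) for $-1\le s<0$, are at most
\begin{align*}
|s|^{-1}\e\big[(Kp)^s\big]=|s|^{-1}e^{n(\psi(s)+o(1))},
\end{align*}
where $\psi(s)=sr+\log\e[P(A|B)^s]$. Now $\psi(0)=0$ and
$\psi'(0)=r-H(A|B)$. So $\psi(s)<0$ for a small positive $s$ in case (a),
and for a small negative $s$ in case (b).
\end{IEEEproof}

We now average (\ref{eq:Delta}) over $C$. The triple $(S_\tb,\ve{Y}_\tb,C)$
is a function of $(F_t,\ve{Z}_t,\phi_1,\phi_2)$, and $\phi_\tb$ is
independent of $(\ve{V}_t,\ve{Z}_t,\phi_t)$. Therefore
\begin{align}
\log M_t&-H(S_t|S_\tb,\ve{Y}_\tb,C)\nonumber\\
&\le\log M_t-H(S_t|F_t,\ve{Z}_t,\phi_t)\nonumber\\
&\le\log(M_tL_t)-H(S_t,F_t|\ve{Z}_t,\phi_t).\label{eq:avg1}
\end{align}
Let $\phi_t'$ be the second component of $\phi_t$, so that
$F_t=\phi_t'(\ve{V}_t)$. Since $S_t$ is a function of $(\ve{V}_t,C)$,
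\begin{align}\label{eq:avg2}
H(S_t|\ve{Y}_t,C)\le H(\ve{V}_t|F_t,\ve{U},\ve{Y}_t,\phi_t').
\end{align}
By (\ref{eq:rates}), Lemma~\ref{lem:bin}(a) applies to (\ref{eq:avg1}) with
$A=V_t$, $B=Z_t$, and Lemma~\ref{lem:bin}(b) applies to (\ref{eq:avg2}) with
$A=V_t$, $B=(U,Y_t)$. Thus $\e\Delta(C)$ is exponentially small. Fix a value
$c$ with
\begin{align*}
\Delta:=\Delta(c)\le\e\Delta(C).
\end{align*}
This value is part of the code and is known to everyone.

\subsubsection*{Encoding}
Write $m=(m_1,m_2)$, and let $P_c(m)$ be the probability that
$(S_1,S_2)=m$ given $C=c$. Call $m$ \emph{good} if
\begin{align}\label{eq:good}
1/M\le2P_c(m),
\end{align}
and \emph{bad} otherwise. For good $m$ put $f(\ve{x}|m)=P_c(\ve{x}|m)$. For
bad $m$ put $f(\ve{x}|m)=f_0(\ve{x})$, where $f_0$ is any one fixed
distribution on $\mathcal{X}^n$.

\subsubsection*{Decoding}
Let $g_t(\ve{y}_t)$ be a value $m_t$ that maximizes
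$P_c(S_t=m_t,\ve{Y}_t=\ve{y}_t)$.

The RVs $C,S_1,S_2$ are functions of
$(\phi_1,\phi_2,\ve{U},\ve{V}_1,\ve{V}_2)$, so conditioning on them does not
change the channel from $\ve{X}$ to $(\ve{Y}_1,\ve{Y}_2)$. Consequently, when
a good pair $m$ is sent, the actual outputs $(Y_1^n,Y_2^n)$ have exactly the
distribution $P_c(\ve{y}_1,\ve{y}_2|m)$.

\subsection{Error Analysis}

Let $\beta$ be the fraction of bad pairs. The function
$\gamma(x)=x\log x-x+1$ is nonnegative, and on $[0,\frac12]$ it is at least
$\gamma(\frac12)>\frac17$. Hence
\begin{align}\label{eq:beta}
\frac\beta7\le\frac1M\sum_m\gamma\big(MP_c(m)\big)
=\log M-H_c(S_1,S_2)\le\Delta,
\end{align}
where the last step uses
\begin{align*}
H_c(S_1)+H_c(S_2|S_1)\ge H_c(S_1|S_2,\ve{Y}_2)+H_c(S_2|S_1,\ve{Y}_1).
\end{align*}
Every distribution $q$ satisfies $1-\max q\le-\log\max q\le H(q)$. Applying
this to the distribution of $S_t$ given $\ve{Y}_t$ and averaging, we obtain
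\begin{align*}
P_c\big(g_t(\ve{Y}_t)\ne S_t\big)\le H_c(S_t|\ve{Y}_t)\le\Delta .
\end{align*}
Count each bad pair as an error, and use (\ref{eq:good}) for the good ones.
This gives
\begin{align}\label{eq:error}
P^n_{e,t}\le\beta+2P_c\big(g_t(\ve{Y}_t)\ne S_t\big)\le9\Delta .
\end{align}

\subsection{Strong Secrecy Criterion}

Let $J=1$ if $(W_1,W_2)$ is bad, and $J=0$ otherwise. Then $J$ is a function
of the messages, and given $J=1$ the outputs are independent of the messages.
By the chain rule,
\begin{align}
I(W_1;Y_2^n|W_2)&=I(J;Y_2^n|W_2)+I(W_1;Y_2^n|W_2,J)\nonumber\\
&\le h(\beta)+(1-\beta)\,I(W_1;Y_2^n|W_2,J=0).\label{eq:split}
\end{align}
Denote by $Q_m$ and $\bar Q_{m_2}$ the distributions of $\ve{Y}_2$ under
$P_c$ given $(S_1,S_2)=m$ and given $S_2=m_2$, respectively. The last mutual
information in (\ref{eq:split}) is the average, over the $(1-\beta)M$ good
pairs, of the divergence of $Q_m$ from the distribution of $Y_2^n$ given
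$W_2=m_2$ and $J=0$. Replacing the latter distribution by $\bar Q_{m_2}$ adds
a nonnegative conditional divergence to this average. With (\ref{eq:good})
we get
\begin{align*}
(1-\beta)\,I(&W_1;Y_2^n|W_2,J=0)\\
&\le\frac1M\sum_{m\text{ good}}\D(Q_m\|\bar Q_{m_2})\\
&\le2\sum_{m:\,P_c(m)>0}P_c(m)\,\D(Q_m\|\bar Q_{m_2})\\
&=2I_c(S_1;\ve{Y}_2|S_2)\\
&\le2\big[\log M_1-H_c(S_1|S_2,\ve{Y}_2)\big]\le2\Delta .
\end{align*}
The same argument applies with the receivers exchanged, so
\begin{align}\label{eq:leak}
I(W_t;Y_\tb^n|W_\tb)\le h(\beta)+2\Delta,\qquad t=1,2 .
\end{align}
Since $\Delta$ is exponentially small and
$h(\beta)\le2\sqrt\beta\le2\sqrt{7\Delta}$, the bounds (\ref{eq:error}) and
(\ref{eq:leak}) are exponentially small. As $M_t\ge e^{nR_t}$,
Theorem~\ref{thm:main} follows.
\end{IEEEproof}

\begin{remark}[Stealth]
Stealth is discussed in \cite{BMS}, although it is not part of the theorem
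stated there. Our construction also gives a form of it. Let $\ve{u}$ be the
value of $\ve{U}$ contained in $c$. Let the encoder draw a whole triple
$(V_1^n,V_2^n,X^n)$, from $P_c(\cdot|m)$ if $m$ is good and from
$P^n(\cdot|\ve{u})$ if $m$ is bad; the latter rule specifies $f_0$. Put
\begin{align*}
\sigma_t(c)=\e_c\log
\frac{P_c(\ve{Y}_\tb|S_1,S_2,\ve{V}_\tb)}{P^n(\ve{Y}_\tb|\ve{u},\ve{V}_\tb)}
\ge0 .
\end{align*}
Its mean over $C$ is
\begin{align*}
I(S_1,S_2,C;\ve{Y}_\tb|\ve{U},\ve{V}_\tb)
=I(S_t,F_t;\ve{Y}_\tb|\ve{U},\ve{V}_\tb,\phi_t),
\end{align*}
which is at most the right side of (\ref{eq:avg1}). We may therefore choose
$c$ so that $\Delta(c)+\sigma_1(c)+\sigma_2(c)$ is exponentially small. In
the following conditional divergence the bad pairs contribute zero, so
(\ref{eq:good}) gives
\begin{align*}
\D\big(P_{Y_\tb^n|W_1W_2V_\tb^n}\,\big\|\,P^n(\cdot|\ve{u},V_\tb^n)
\,\big|\,P_{W_1W_2V_\tb^n}\big)\le2\sigma_t(c).
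\end{align*}
For receiver 2 the reference kernel here is $P(y_2|u,v_2)$. The one in
\cite{BMS}, where $U$ is suppressed, is $\sum_{v_1}P(v_1)P(y_2|v_1,v_2)$. The
two agree when $V_1$ and $V_2$ are independent given $U$. We make no claim
about the latter kernel when they differ.
\end{remark}

\end{document}
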